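\documentclass[preprint,11pt,authoryear]{elsarticle}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bbeta}{\bm{\beta}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bJ}{\bm{J}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bH}{\bm{H}}
\newcommand{\nm}[1]{\Vert #1\Vert_2}

\begin{document}

\begin{frontmatter}

\title{A Short Convergence Proof for Decentralized Quantile Regression with Distributed Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
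We give a short proof of the main theorem of Xiao, Liu, Pan and Long, which bounds the global and local errors of the decentralized quantile regression algorithm \texttt{DSG-cqr}. As stated, for a fixed number of iterations, the theorem follows in a few lines from the boundedness of the quantile score. The constant then grows with the number of iterations, and we show that it must: at the largest permitted step size the algorithm can fail to converge. After one constant in the step size condition is reduced, we prove linear convergence with the same decay factor, simultaneously over all iterations and with no lower bound on the bandwidth. The error is the stated statistical error plus an explicit second-order term. The proof consists of a change of variables, one Vapnik--Chervonenkis bound and one contraction inequality.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Different institutions often hold different variables on the same individuals and cannot pool them. Fitting a regression to such feature-distributed data is difficult because no machine can evaluate a residual. Without a central server, a natural remedy is to let each machine maintain an estimate of the fitted values and average it with the estimates of its neighbors. \citet{Ying2018} develop this idea and prove linear convergence for smooth, strongly convex empirical risks. \citet{Li2020} analyze a related tracking method for general aggregative objectives.

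These results do not transfer directly to quantile regression \citep{Koenker1978}. The check loss is not differentiable, and after convolution smoothing with bandwidth $h$ \citep{Fernandes2021,He2023} its derivative has a Lipschitz constant of order $1/h$. \citet{Yang2026} treat the check loss over a network, but there the samples are distributed rather than the features. For distributed features, \citet{Xiao2025} consider independent and identically distributed observations from the model
\begin{equation}\label{model}
y_i=\sum_{j=1}^m\bx_{ij}^\top\bbeta_{0,j}+\varepsilon_i=\bx_i^\top\bbeta_0+\varepsilon_i,\qquad \PP(\varepsilon_i\le0\mid\bx_i)=\tau,\qquad i=1,\dots,n,
\end{equation}
where machine $j$ stores $y_i$ and $\bx_{ij}\in\R^{p_j}$, and $p=\sum_jp_j$. They propose the algorithm \texttt{DSG-cqr}. Their main result, Theorem~1, bounds its global and local errors after a fixed number $T$ of iterations by a geometric term $\rho^T$ plus a statistical term. Its proof is deferred to an appendix that is absent from the version available to us, so we cannot compare the arguments line by line. We know of no other proof, and we use no result from that paper.

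We make three contributions. First, we prove the theorem for fixed $T$, with both bounds, the full range of step sizes and the same $\rho$. The argument is very short because this form of the theorem is weak: when $T$ is fixed, $\rho^T$ is bounded away from zero. Second, we show that the stronger reading, in which the constant does not depend on $T$, is false on that range of step sizes.

Third, we prove the stronger form for a smaller range of step sizes, up to a second-order term that is absorbed under explicit scaling conditions. Three observations keep this proof short. The auxiliary variables lie in the column space of the design, so each surrogate gradient is a block of an ordinary gradient. The smoothed score is an average of indicators of half-spaces, so one Vapnik--Chervonenkis (VC) inequality controls it at all points, however small $h$ is. Finally, measuring the distance to the linear approximation of the estimator, rather than to $\bbeta_0$, gives the global and local bounds together. We need no empirical Hessian, no analysis of the pooled estimator and no union bound over iterations.

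The tools themselves are known. Comparing a sample iteration with a population contraction follows \citet{Balakrishnan2017}. Coupling an optimization error with a consensus error is standard in gradient tracking \citep{Qu2018,Li2020}, and our reformulation resembles distributed gradient play, where each agent keeps a copy of the whole vector \citep{Tatarenko2021}. Integrating a VC inequality over level sets is a device found in \citet{Vapnik1998}. The linear approximation is the representation of \citet{Bahadur1966}; see \citet{HeShao2000} and \citet{He2023} for growing dimension.

Section~\ref{sec:main} states the results, Section~\ref{sec:ex} presents the counterexamples, and Section~\ref{sec:con} concludes. The appendix contains all proofs.

\section{Methodology and Main Results}\label{sec:main}

\subsection{Notations and Preliminary}

We write $\nm{\cdot}$ for the Euclidean and operator norms, $\Vert\cdot\Vert_F$ for the Frobenius norm, and $a_+=\max\{a,0\}$. The relation $a\lesssim b$ means $a\le Cb$, where the dependence of $C$ is specified in each result. The design matrix is $\bX=(\bX_1,\dots,\bX_m)$ with $\bX_j\in\R^{n\times p_j}$. The projection $\Pi_j$ on $\R^p$ keeps block $j$ and sets the other blocks to zero, and $\bJ=\bm1_m\bm1_m^\top/m$. The sub-Gaussian norm of a random vector $\bx$ is the least $v$ such that $\E\exp\{(\bu^\top\bx)^2/v^2\}\le2$ for all unit vectors $\bu$. The conditional distribution function and density of the error are $F_{\varepsilon|\bx}$ and $f_{\varepsilon|\bx}$. The statistical rates are
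\[
r_1=\sqrt{\frac{p+\log n}{n}},\qquad r_2=h^2,\qquad r_{3,j}=\sqrt{\frac{p_j+\log n}{n}}.
\]

\subsection{The Algorithm and Its Error after a Fixed Number of Iterations}

Let $K$ be a kernel and $\bar K(u)=\int_{-\infty}^uK(w)\,dw$. For $\bz\in\R^n$, let $\psi(\bz)\in[-1,1]^n$ have entries $\bar K((z_i-y_i)/h)-\tau$. The gradient of the smoothed empirical loss is $\hat G(\bb)=n^{-1}\bX^\top\psi(\bX\bb)$. Given a step size $\eta$, a mixing matrix $\bW$ and $\kappa_0\ge1$ mixing rounds, \texttt{DSG-cqr} starts from $\bbeta^{(0)}$ and $\bz_j^{(0)}=\bX_j\bbeta_j^{(0)}$ and performs the synchronous updates
\begin{equation}\label{alg}
\begin{gathered}
\bg_j^{(t)}=n^{-1}\bX_j^\top\psi(m\bz_j^{(t)}),\qquad
\bbeta_j^{(t+1)}=\bbeta_j^{(t)}-\eta\bg_j^{(t)},\\
\bz_j^{(t+1)}=\sum_{k=1}^m(\bW^{\kappa_0})_{kj}\big(\bz_k^{(t)}-\eta\bX_k\bg_k^{(t)}\big).
\end{gathered}
\end{equation}
We work under five conditions.
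\begin{enumerate}
\item[C1)] $\bW$ is doubly stochastic and $\alpha=\nm{\bW-\bJ}<1$.
\item[C2)] Block $j$ of $\bx$ has finite sub-Gaussian norm $v_j$, and $\nm{\E(\bx\bx^\top)}\le\sigma_u$.
\item[C3)] $K$ is a symmetric probability density with a finite second moment.
\item[C4)] Almost surely, $f_{\varepsilon|\bx}$ is bounded by $\overline f$ and is $l_f$-Lipschitz.
\item[C5)] For some $0<a_l<a_u$ and $R\in(0,\infty]$, the eigenvalues of the population Hessian $\bH(\bb)=\E\{f_{\varepsilon|\bx}(\bx^\top(\bb-\bbeta_0))\bx\bx^\top\}$ lie in $[a_l,a_u]$ whenever $\nm{\bb-\bbeta_0}\le R$.
\end{enumerate}

\begin{remark}
These conditions weaken those of \citet{Xiao2025}, whose step size condition already forces $\alpha<1$. Two of the relaxations are needed for any model to qualify. Their C4) also asks for a positive lower bound on the density, which cannot hold on all of $\R$. Their C5) specifies no radius, but the population gradient is bounded, so the loss cannot be strongly convex on all of $\R^p$. The local form of C5) is also used by \citet{Yang2026}. Finally, \citet{Xiao2025} write the argument of the density in $\bH$ as $y-\bx^\top\bb$; we follow their description of $\bH$ as the Hessian. Theorem~\ref{th1} holds under either reading, since its proof uses C4) and C5) only to name constants.
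\end{remark}

Put $\lambda=\alpha^{\kappa_0}$, $L=\overline f\sigma_u$ and $a_{ul}=\{a_u/(a_l+a_u)\}^{1/2}$. With the convention $1/0=\infty$, the step size bound and decay factor of \citet{Xiao2025} are
\[
\overline\eta=\min\Big\{\frac{1-\lambda}{\lambda}\frac{a_{ul}}{Lm},\ \frac{a_{ul}}{a_l},\ \frac1{a_u}\Big\},\qquad
\rho=\max\big\{1-\eta a_{ul}a_l,\ \lambda(1+\eta a_{ul}Lm)\big\}.
\]
The following is their Theorem~1, with the dependence of the constants made explicit.

\begin{theorem}\label{th1}
Under C1)--C5), let $0<\eta\le\overline\eta$ and fix $T\ge1$. Then $\rho\in(0,1)$ and, with probability at least $1-e^{-n}\ge1-T/n$, for all $j$,
\begin{equation}\label{eq:th1}
\nm{\bbeta^{(T)}-\bbeta_0}\lesssim\rho^T+\frac{\eta(r_1+r_2)}{1-\rho},\qquad
\nm{\bbeta_j^{(T)}-\bbeta_{0,j}}\lesssim\rho^T+\frac{\eta(r_2+r_{3,j})}{1-\rho}.
\end{equation}
The implied constants depend only on $T$ and on upper bounds for $\max_jv_j$, $\nm{\bbeta^{(0)}-\bbeta_0}$ and $\eta\sqrt m$.
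\end{theorem}

No relation among $n$, $p$ and $h$ is required. The quantity $\eta\sqrt m$ is bounded in both regimes discussed by \citet{Xiao2025}, namely fixed $m$, and diverging $m$ with $\eta=O(1/m)$. Section~\ref{sec:ex} shows that neither the dependence on $T$ nor that on $\eta\sqrt m$ can be dropped.

\subsection{Linear Convergence Uniformly over the Iterations}

Reaching statistical precision takes a number of iterations that grows with $n$, so it calls for constants free of $T$. To obtain them, we replace $a_{ul}$ in the first entry of $\overline\eta$ by a smaller number, which also depends only on $a_l/a_u$:
\[
\eta_*=\min\Big\{\frac{1-\lambda}{\lambda}\frac{c_*}{Lm},\ \frac1{a_u}\Big\},\qquad c_*=\frac{(1-a_{ul})a_l}{32a_u}.
\]
Let $v$ be the sub-Gaussian norm of the whole vector $\bx$; by C2), $v^2\le\sum_jv_j^2$. Set $\ell=\log(e/r_1)$ and
\[
D=\nm{\bbeta^{(0)}-\bbeta_0}+\frac{8\eta Lm}{1-\lambda}\nm{\bbeta^{(0)}},\qquad r_4=r_1^{3/2}\ell+\sqrt m\,r_1^2\ell^2 .
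\]

\begin{theorem}\label{th2}
Under C1)--C5), let $p+\log n\le n$ and $0<\eta\le\eta_*$. Then $\eta/(1-\rho)=1/(a_{ul}a_l)$. There is a constant $C_0$, depending only on $v,\sigma_u,K,\overline f,l_f,a_l,a_u$, for which the following holds with probability at least $1-5/n$. For every initial value with $D+C_0(r_1+r_2+r_4)\le R$, every $T\ge0$ and every $j$,
\begin{align*}
\nm{\bbeta^{(T)}-\bbeta_0}&\le D\rho^T+C_0(r_1+r_2+r_4),\\
\nm{\bbeta_j^{(T)}-\bbeta_{0,j}}&\le(D+C_0)\rho^T+C_0(r_2+r_{3,j}+r_4).
\end{align*}
\end{theorem}

The initial value may depend on the data. Since $\eta Lm/(1-\lambda)\le\eta Lm+c_*$, we have $D=O(1)$ when $\nm{\bbeta^{(0)}}$, $\nm{\bbeta_0}$ and $\eta m$ are bounded. The condition on $R$ says that C5) covers the ball given by the global bound at $T=0$. It holds if $R\ge D+1$ and the rates are small.

\begin{remark}\label{rem:r4}
We have $r_4\lesssim r_1$ if $\sqrt m\,r_1\ell^2=O(1)$. Since $r_{3,j}^2\ge r_1^2p_j/p$, we also have $r_4\lesssim r_{3,j}$ if $\max\{m,p/p_j\}\,r_1\ell^2=O(1)$. In these cases Theorem~\ref{th2} gives exactly the respective bounds in \eqref{eq:th1}, with constants free of $T$. The factor $r_1\ell^2$ is always bounded. Hence the first condition is automatic for bounded $m$, and so is the second if the blocks are also of comparable size.

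Outside these regimes we have not removed $r_4$, nor shown it to be necessary. Some second-order term is to be expected in the local bound: \citet{Bai2021} show that the intercept of ordinary quantile regression can have a bias of order $p/n$ when $p$ is proportional to $n$.
\end{remark}

\section{Analytical Illustration}\label{sec:ex}

One model accounts for both dependences in Theorem~\ref{th1}. Fix any finite $R$ and put $A_0=\max\{10,4R\}$. Let $\tau=1/2$, $\bbeta_0=\bm0$, $\kappa_0=1$ and $p_j=1$ for all $j$. The coordinates of $\bx$ are independent uniform signs. The error is independent of $\bx$ and has an even Lipschitz density that equals its maximum $a$ on $[-A_0,A_0]$. The kernel satisfies C3), and $\bm e_j$ denotes the $j$-th coordinate vector.

\begin{proposition}\label{prop}
This model satisfies C2)--C5) with $\sigma_u=1$, $\overline f=a_u=a$ and $a_l=a/2$. Take $\eta=\overline\eta$, and let $n\to\infty$ and $h\to0$ with $m$ fixed.
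\begin{enumerate}
\item[(a)] If $m=6$, $\bW=\bJ+(\bI-\bJ)/9$ and $\bbeta^{(0)}=\bm e_1$, then $\rho<2/3$, while for every $T$,
\[
\bbeta^{(T)}\stackrel{p}{\to}\frac{25(-1)^T-18(5/9)^T}{7}\,\bm e_1 .
\]
\item[(b)] If $\bW=\bJ$ and $\bbeta^{(0)}=\bm1_m/\sqrt m$, then $\bbeta^{(1)}$ converges in probability to a vector of norm at least $\sqrt m-1$.
\end{enumerate}
\end{proposition}

The limit in (a) has norm at least one for every $T$. Any valid constant in either bound of \eqref{eq:th1} is therefore at least $(3/2)^T$, and $\eta\le\overline\eta$ does not guarantee convergence. In (b) the initial error is one and $\eta=1/a$, so the constant in the global bound must grow with $\eta\sqrt m$ even for $T=1$.

\section{Conclusion}\label{sec:con}

For a fixed number of iterations, the error bounds for \texttt{DSG-cqr} follow from the boundedness of the score. Actual linear convergence needs a smaller step size than $\overline\eta$, and then follows from one uniform deviation bound and one contraction, with the decay factor of \citet{Xiao2025}. We have not optimized $c_*$. The largest admissible step size and the sharp form of $r_4$ are left open.

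\appendix

\section{Proofs of the Main Results}

We use three standard facts.
\begin{enumerate}
\item[F1)] The unit sphere of $\R^d$ has a subset $\mathcal N_d$ of at most $5^d\le e^{2d}$ points such that $\nm{\bm M}\le2\max_{\bu\in\mathcal N_d}\nm{\bm M\bu}$ for every matrix $\bm M$ with $d$ columns \citep[Corollary~4.2.13 and Lemma~4.4.1]{Vershynin2018}.
\item[F2)] The average of $n$ independent copies of a variable with sub-Gaussian norm at most $v$ differs from its mean by more than $t$ with probability at most $2\exp(-cnt^2/v^2)$, where $c>0$ is absolute \citep[Section~2.6]{Vershynin2018}.
\item[F3)] Let $\PP_n$ be the empirical measure. Suppose a class $\mathcal A$ of sets picks out at most $N$ subsets of any $2n$ points, and put $\delta_n=n^{-1}\log(4nN)$. With probability at least $1-2/n$, all $A\in\mathcal A$ satisfy $\PP A-\PP_nA\le2\sqrt{\delta_n\PP A}$ and $\PP_nA-\PP A\le2\sqrt{\delta_n\PP_nA}$. This is the VC relative deviation inequality \citep[Theorem~5.1]{Boucheron2005}. Solving the second inequality for $\PP_nA$ gives
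\[
|\PP_nA-\PP A|\le2\sqrt{\delta_n\PP A}+4\delta_n .
\]
\end{enumerate}
We also note that $\eta\le1/a_u$ implies
\begin{equation}\label{sqrt2}
\eta a_{ul}a_l\le\frac{a_l}{\sqrt{a_u(a_l+a_u)}}\le\frac1{\sqrt2}.
\end{equation}

\subsection{Proof of Theorem \ref{th1}}

By \eqref{sqrt2}, $\rho>1/4$. Also $\lambda(1+\eta a_{ul}Lm)\le\lambda+(1-\lambda)a_{ul}^2<1$, so $\rho<1$.

Let $\bar v=\max_jv_j$ and $Y_j=\nm{\bX_j}^2/(4\bar v^2)$. The rows are independent, so $\E\exp(\nm{\bX_j\bu}^2/\bar v^2)\le2^n$ for every unit vector $\bu$. By F1), $\E e^{Y_j}\le e^{2p_j}2^n$, and hence $\E e^{(Y_j-2p_j)_+}\le1+2^n\le e^{2n}$. By convexity, the same bound holds for $\E\exp\{m^{-1}\sum_j(Y_j-2p_j)_+\}$. Markov's inequality now gives $\sum_j(Y_j-2p_j)_+\le3mn$ with probability at least $1-e^{-n}$.

The entries of $\psi$ are bounded by one, so $\nm{\bg_j^{(t)}}^2\le\nm{\bX_j}^2/n$. On the event above, any set $S$ of machines holding $p_S$ features in total therefore satisfies $\sum_{j\in S}\nm{\bg_j^{(t)}}^2\le12\bar v^2(m+p_S/n)$ for all $t$. Summing the $T$ steps gives
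\[
\nm{\bbeta_S^{(T)}-\bbeta_{0,S}}\le\big(\nm{\bbeta^{(0)}-\bbeta_0}+4\bar vT\eta\sqrt m\big)+4\bar vT\eta\sqrt{p_S/n}.
\]
Multiply the first term by $4^T\rho^T\ge1$ and the second by $1/(1-\rho)\ge1$. Taking $S=\{1,\dots,m\}$ and $S=\{j\}$ yields \eqref{eq:th1}.\qed

\subsection{Proof of Theorem \ref{th2}}

Constants in this subsection depend only on the quantities listed in the theorem. We may assume $n>5$. Let $\bg^{(t)}\in\R^p$ stack the vectors $\bg_j^{(t)}$.

\medskip\noindent\textbf{Change of Variables.} Define matrices $\bB^{(t)}=(\bb_1^{(t)},\dots,\bb_m^{(t)})\in\R^{p\times m}$ by
\begin{equation}\label{lift}
\bb_j^{(0)}=m\Pi_j\bbeta^{(0)},\qquad
\bB^{(t+1)}=\big\{\bB^{(t)}-\eta m(\Pi_1\bg^{(t)},\dots,\Pi_m\bg^{(t)})\big\}\bW^{\kappa_0}.
\end{equation}
Multiplying on the left by $\bX/m$ gives the recursion for the auxiliary variables in \eqref{alg}, so $m\bz_j^{(t)}=\bX\bb_j^{(t)}$. Multiplying on the right by $\bm1_m/m$ gives the recursion for $\bbeta^{(t)}$. Thus
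\begin{equation}\label{blocks}
\bg^{(t)}=\sum_{j}\Pi_j\hat G(\bb_j^{(t)}),\qquad \bbeta^{(t)}=\frac1m\sum_j\bb_j^{(t)} .
\end{equation}
The consensus error is $c_t=\Vert\bB^{(t)}(\bI-\bJ)\Vert_F=(\sum_j\nm{\bb_j^{(t)}-\bbeta^{(t)}}^2)^{1/2}$. By C1), $\bW^{\kappa_0}(\bI-\bJ)=(\bI-\bJ)(\bW-\bJ)^{\kappa_0}$, so \eqref{lift} implies
\begin{equation}\label{cons}
c_0\le m\nm{\bbeta^{(0)}},\qquad c_{t+1}\le\lambda\big(c_t+\eta m\nm{\bg^{(t)}}\big).
\end{equation}

\medskip\noindent\textbf{Uniform Control of the Gradient.} Let $S_{\bb,w}$ be the half-space $\{(\bx,y):y+hw\le\bx^\top\bb\}$. Then
\begin{equation}\label{mix}
\bar K\big((\bx^\top\bb-y)/h\big)=\int I_{S_{\bb,w}}(\bx,y)K(w)\,dw .
\end{equation}
The unsmoothed population gradient $G(\bb)=\E[\{F_{\varepsilon|\bx}(\bx^\top(\bb-\bbeta_0))-\tau\}\bx]$ vanishes at $\bbeta_0$ and has Jacobian $\bH$. By \eqref{mix},
\[
G_h(\bb):=\E\hat G(\bb)=\int\E\big[\{F_{\varepsilon|\bx}(\bx^\top(\bb-\bbeta_0)-hw)-\tau\}\bx\big]K(w)\,dw .
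\]
Write $\bH_0=\bH(\bbeta_0)$. For all $\bb,\bb'\in\R^p$,
\begin{equation}\label{pop}
\begin{gathered}
\nm{G_h(\bb)-G_h(\bb')}\le L\nm{\bb-\bb'},\qquad \nm{G_h(\bb)-G(\bb)}\lesssim h^2,\\
\nm{G(\bb)-\bH_0(\bb-\bbeta_0)}\lesssim\nm{\bb-\bbeta_0}^2 .
\end{gathered}
\end{equation}
To see this, take inner products with a unit vector. The first bound follows from $f_{\varepsilon|\bx}\le\overline f$ and the Cauchy--Schwarz inequality. The other two follow from $|F_{\varepsilon|\bx}(z+z')-F_{\varepsilon|\bx}(z)-z'f_{\varepsilon|\bx}(z)|\le l_fz'^2/2$, using $\int wK(w)\,dw=0$ for the second, and H\"older's inequality with $\sup_{\nm{\bu}=1}\E|\bu^\top\bx|^3\lesssim1$ for the third.

Now put $\xi=\hat G-G_h$ and $s=r_1\ell$, and define the linear approximation
\[
\bbeta^\circ=\bbeta_0-\bH_0^{-1}\xi(\bbeta_0).
\]

\begin{lemma}\label{lem}
With probability at least $1-5/n$, for all $j$ and all $\bb,\bb'\in\R^p$,
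\begin{gather}
\nm{\bbeta^\circ-\bbeta_0}\le C_1r_1,\qquad \nm{\bbeta^\circ_j-\bbeta_{0,j}}\le C_1r_{3,j},\label{lin}\\
\nm{\xi(\bb)-\xi(\bb')}\lesssim s\nm{\bb-\bb'}^{1/2}+s^2.\label{osc}
\end{gather}
\end{lemma}

\begin{proof}
For a unit vector $\bu$, the variable $\bu^\top(\bbeta^\circ-\bbeta_0)$ is a centered average of independent copies of a variable with sub-Gaussian norm at most $v/a_l$. Apply F2) on the net F1) of $\R^p$ and on the net of each block. For large $C_1$, each of the $m+1\le n$ bounds in \eqref{lin} fails with probability at most $2/n^2$.

For \eqref{osc}, let $\mathcal A$ consist of the intersections of three open or closed half-spaces in $\R^{p+1}$. Half-spaces have VC dimension $p+2$, so Sauer's lemma allows $N=\{2en/(p+2)\}^{3(p+2)}$ in F3). Since $z\log(e/z)$ increases on $(0,1]$ and $p/n\le r_1^2\le1$, this gives $\delta_n\lesssim r_1^2\ell$.

Next, take $M=C\sqrt\ell$ and put $U_{\bu}=(|\bu^\top\bx|-M)_+$ for $\bu\in\mathcal N_p$. For large $C$,
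\[
\E U_{\bu}\le\E e^{U_{\bu}}-1\le\big\{\E e^{2|\bu^\top\bx|}\,\PP(|\bu^\top\bx|>M)\big\}^{1/2}\le r_1^2 .
\]
The exponential Markov inequality gives $\PP(\PP_nU_{\bu}>3r_1^2)\le e^{-2nr_1^2}=e^{-2p}n^{-2}$. Hence, with probability at least $1-n^{-2}$, we have $(\PP_n+\PP)U_{\bu}\le4r_1^2$ for all $\bu\in\mathcal N_p$. This event, the event in F3) and \eqref{lin} hold together with probability at least $1-5/n$.

On their intersection, consider $A=S_{\bb,w}\setminus S_{\bb',w}$. By C4), $\PP A\le\overline f\,\E|\bx^\top(\bb-\bb')|\lesssim\nm{\bb-\bb'}$. Up to an error of absolute value $U_{\bu}$, the variable $\bu^\top\bx$ equals
\[
\int_0^M\big(I_{\{\bu^\top\bx>z\}}-I_{\{-\bu^\top\bx>z\}}\big)\,dz .
\]
The sets $A\cap\{\pm\bu^\top\bx>z\}$ belong to $\mathcal A$ and have probability at most $\PP A$. Therefore
\[
\big|(\PP_n-\PP)(\bu^\top\bx\,I_A)\big|\le2M\big(2\sqrt{\delta_n\PP A}+4\delta_n\big)+4r_1^2\lesssim s\nm{\bb-\bb'}^{1/2}+s^2 .
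\]
The same holds for $A'=S_{\bb',w}\setminus S_{\bb,w}$. By \eqref{mix}, $\bu^\top\{\xi(\bb)-\xi(\bb')\}$ is the integral of $(\PP_n-\PP)\{\bu^\top\bx(I_A-I_{A'})\}$ against $K(w)\,dw$. Now F1) gives \eqref{osc}.
\end{proof}

\medskip\noindent\textbf{Contraction.} The remaining argument is deterministic on the event of Lemma~\ref{lem}. Let
\[
d_t=\nm{\bbeta^{(t)}-\bbeta^\circ},\qquad\gamma=(1-a_{ul})a_l,\qquad\zeta=r_2+r_4=h^2+s\sqrt{r_1}+\sqrt m\,s^2 .
\]
We use the inequality $s\sqrt z\le\epsilon z+s^2/\epsilon$, valid for all $\epsilon>0$, twice. First, with \eqref{pop} and \eqref{osc} it gives $\nm{\hat G(\bb)-\hat G(\bb')}\le2L\nm{\bb-\bb'}+Cs^2$. Applying this to each block in \eqref{blocks}, we get
\[
\nm{\bg^{(t)}-\hat G(\bbeta^{(t)})}\le2Lc_t+C\sqrt m\,s^2 .
\]
Second, the definition of $\bbeta^\circ$ gives the identity
\[
\hat G(\bb)-G(\bb)+G(\bbeta^\circ)=\{G_h(\bb)-G(\bb)\}+\{\xi(\bb)-\xi(\bbeta_0)\}+\{G(\bbeta^\circ)-\bH_0(\bbeta^\circ-\bbeta_0)\}.
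\]
By \eqref{pop} and \eqref{lin}, the first and third terms have norms $O(h^2)$ and $O(r_1^2)$. At $\bb=\bbeta^{(t)}$, the second has norm at most $Cs\sqrt{d_t+C_1r_1}+Cs^2\le\gamma d_t/2+C'\zeta$. Combining these estimates,
\begin{equation}\label{key}
\nm{\bg^{(t)}-\{G(\bbeta^{(t)})-G(\bbeta^\circ)\}}\le\Delta_t:=\frac\gamma2d_t+2Lc_t+C_2\zeta .
\end{equation}

Suppose that $\bbeta^{(t)}$ and $\bbeta^\circ$ lie in the ball of C5). Then $G(\bbeta^{(t)})-G(\bbeta^\circ)=\bar\bH(\bbeta^{(t)}-\bbeta^\circ)$, where $\bar\bH$, the average of $\bH$ along the segment, is symmetric with eigenvalues in $[a_l,a_u]$. Since $\eta\le1/a_u$, \eqref{key} and \eqref{cons} give
\begin{equation}\label{two}
d_{t+1}\le(1-\eta a_l)d_t+\eta\Delta_t,\qquad c_{t+1}\le\lambda c_t+\lambda\eta m(a_ud_t+\Delta_t).
\end{equation}

Put $\theta=\eta Lm\lambda/(1-\lambda)$. The step size condition gives $\theta\le\gamma/(32a_u)<0.01$, because $a_{ul}>1/\sqrt2$. By \eqref{sqrt2} and $a_l\le\nm{\bH_0}\le L$,
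\[
\eta a_{ul}a_l\le(1-\lambda)/\sqrt2+\lambda\eta Lm=(1-\lambda)(1/\sqrt2+\theta)\le0.72(1-\lambda).
\]
The second entry in the definition of $\rho$ equals $\lambda+a_{ul}\theta(1-\lambda)$. Consequently
\[
\rho=1-\eta a_{ul}a_l=1-\eta a_l+\eta\gamma\ge\lambda+0.28(1-\lambda),
\]
which proves the formula for $\eta/(1-\rho)$.

Now let $V_t=d_t+\omega c_t$ with $\omega=8\eta L/(1-\lambda)$. Then $\omega\lambda m=8\theta$ and $2\eta L=\omega(1-\lambda)/4$, so \eqref{two} yields
\begin{align*}
V_{t+1}&\le(1-\eta a_l+8\theta\eta a_u)d_t+\lambda\omega c_t+(1+8\theta)\eta\Delta_t\\
&\le(1-\eta a_l+0.25\eta\gamma+0.54\eta\gamma)d_t+\{\lambda+0.27(1-\lambda)\}\omega c_t+2C_2\eta\zeta\\
&\le\rho V_t+(1-\rho)C_0\zeta,
\end{align*}
where $C_0=\max\{2C_1,\,2C_2/(a_{ul}a_l)\}$. We claim that for all $t$,
\begin{equation}\label{final}
V_t\le(D+C_1r_1)\rho^t+C_0\zeta .
\end{equation}
For $t=0$ this follows from \eqref{cons} and \eqref{lin}. If it holds at $t$, then
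\[
\nm{\bbeta^{(t)}-\bbeta_0}\le V_t+C_1r_1\le D\rho^t+C_0(r_1+\zeta)\le R,
\]
and $\nm{\bbeta^\circ-\bbeta_0}\le C_1r_1\le R$. So \eqref{two} applies, and \eqref{final} holds at $t+1$. The last display is the global bound. The local bound follows from \eqref{final}, $r_1\le1$ and $\nm{\bbeta_j^{(t)}-\bbeta_{0,j}}\le V_t+C_1r_{3,j}$.\qed

\subsection{Proof of Proposition \ref{prop}}

Only the lower bound in C5) needs checking. For a unit vector $\bu$ and $\nm{\bb}\le R$, we have $\E(\bu^\top\bx)^4\le3$ and $\PP(|\bx^\top\bb|>A_0)\le1/16$. The Cauchy--Schwarz inequality then gives $\bu^\top\bH(\bb)\bu\ge a(1-\sqrt3/4)\ge a/2$. Here $a_{ul}=\sqrt{2/3}$ and $L=a$, so $\overline\eta=1/a$ in both parts.

By \eqref{pop} and Lemma~\ref{lem}, $\hat G$ converges in probability to the continuous function $G$, uniformly on bounded sets. By induction on $t$, each $\bB^{(t)}$ converges in probability to the iterate of \eqref{lift}--\eqref{blocks} with $G$ in place of $\hat G$. We compute these limits. By symmetry, $G(z\bm e_j)=\{F_\varepsilon(z)-1/2\}\bm e_j$, which equals $az\bm e_j$ for $|z|\le10$.

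In (a), $\alpha=1/9$ and $\rho=\max\{1-a_{ul}/2,\,(1+6a_{ul})/9\}<2/3$. Only the first row of the limiting matrix is ever nonzero. Let $\mu_t$ be the mean of this row and $\nu_t$ its first entry, so that $(\mu_0,\nu_0)=(1,6)$. As long as $|\nu_t|\le10$,
\[
\mu_{t+1}=\mu_t-\nu_t,\qquad\nu_{t+1}=(8\mu_{t+1}-5\nu_t)/9 .
\]
The solution is
\[
\mu_t=\frac{25(-1)^t-18(5/9)^t}{7},\qquad\nu_t=\frac{50(-1)^t-8(5/9)^t}{7}.
\]
It satisfies $|\nu_t|\le58/7<10$ for all $t$, and the limit of $\bbeta^{(T)}$ is $\mu_T\bm e_1$.

In (b), $\bb_j^{(0)}=\sqrt m\,\bm e_j$, so the limit of $\bbeta^{(1)}$ is $\bbeta^{(0)}-a^{-1}\{F_\varepsilon(\sqrt m)-1/2\}\bm1_m$. Since $F_\varepsilon(\sqrt m)-1/2\ge a$, its norm is at least $\sqrt m-1$.\qed

\end{document}
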